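# How Complex May a Less Discriminatory Algorithm Be? An Exact Threshold for Proof Without Held-Out Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A plaintiff who proposes a less discriminatory algorithm (LDA) may have seen every record on which a court could test it. Laufer, Raghavan and Barocas argued that courts must therefore rely on a judgment of reasonableness that weighs the model's complexity. They left the theory of such comparisons open. We find the exact asymptotic limit when complexity is measured by program length.

We assume a fixed baseline, $n$ labeled records, and a much larger unlabeled sample from the same population, all visible to the plaintiff. The plaintiff submits a program that trains on a fraction $\nu$ of the labeled records. The limit depends on an explicit function $C$ of the candidate's confusion matrices. These must satisfy a regularity condition, which covers informative candidates with a small utility margin.

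Below length $(1-\nu)Cn$, a single quantitative standard, which is sound against every plaintiff but computationally expensive, accepts genuine LDAs. Above that length, there are populations on which a polynomial-time plaintiff can forge an LDA that is statistically indistinguishable from a genuine one. The threshold lies strictly beyond the reach of union bounds such as Occam's razor, and neither code inspection nor cross-validation can raise it.

## 1 Introduction

Under disparate impact doctrine, a plaintiff can overcome a firm's business justification by producing an alternative that serves the business as well and harms a protected group less. When the challenged practice is a predictive model, the alternative is usually another model. The observation that many models achieve similar accuracy has made this route attractive [6].

Laufer, Raghavan and Barocas [17] identified a basic obstacle. Practitioners compare models on held-out data, and a court has none. After discovery, the plaintiff holds both the firm's labeled pre-deployment records and its unlabeled post-deployment records. A flexible enough model can look excellent on both and still be useless. The authors conclude that an LDA must be *reasonably projected* to perform well, that its complexity bears on this judgment, and that the definition cannot be purely quantitative.

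**Three unsettled questions.** First, how much complexity can a given body of evidence support? Generalization bounds give sufficient conditions, but a court that applies a loose bound turns away plaintiffs who could have proved their case. Second, could a court do better by examining the model, so as to separate real structure from memorization? Third, could it avoid the problem by asking for the training code and cross-validating it?

**Our results.** We answer these questions for submissions that are programs in a general-purpose language. We assume independent records from one population, a fixed baseline, and an unlabeled sample much larger than the labeled one. The threshold is asymptotic. It is a worst case over populations that share the candidate's confusion matrices, which must be *regular* in the sense of Section 3.

- Section 3 states the threshold. A program of length $\ell$ that needs $n_0$ records for training can be proved to yield an LDA with about $n_0+\ell/C$ labeled records, and in general with no fewer.
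- Section 4 gives a standard that reaches the threshold. It rests on a finite-sample generalization bound that holds for every population.
- Section 5 gives an efficient forgery above the threshold. The forged evidence has nearly the same distribution as genuine evidence, so no examination separates them. In the worst case, $K$-fold cross-validation protects against no longer a program than a single fold can.

The results support the view of [17] that measured performance cannot define an LDA. They also show that, within this model, the judgment about complexity has an optimal quantitative form.

### 1.1 Related Literature

**Less discriminatory alternatives.** Gillis et al. [12] search for LDAs on a fixed dataset, and Black et al. [5] warn that measured fairness gains can be manufactured. Auerbach et al. [3] test improvements by sample splitting. Liu et al. [18] develop inference under selective labels, Cen et al. [8] extrapolate the frontier from small models, and Hays et al. [14] certify when a firm may stop retraining. Our question concerns a submission chosen adversarially after all the data have been seen.

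**Generalization certificates.** Charging a model for its description length goes back to Blumer et al. [7]. Arora and Zhang [2] apply the charge to training procedures. Foong et al. [10] and Hellström and Guedj [15] study the best bounds available within the usual PAC-Bayes proof template. Our optimality result ranges over all procedures.

Several ingredients of our standard have precedents. Unlabeled data enter the certificates of [16, 4], and online learning enters those of [21, 19]. Our estimator has the form used in prediction-powered inference [1]. Its weights follow the aggregating method [25, 9], whose constants for absolute loss reappear here for symmetric confusion matrices.

**Limits of evaluation.** The closest negative result is that of Gastpar et al. [11]. They use the indistinguishability of good and overfit models to rule out uniformly tight bounds in overparameterized settings, but do not locate a sharp threshold. Limits of black-box evaluation and cross-validation appear in [20, 22], and Pahikkala et al. [23] connect cross-validation to error-detecting codes. Our forgery uses classical tools from information theory: soft covering [26, 13], the likelihood encoder [24], and binning [27].

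## 2 A Formalism for Proof Without Held-Out Data

**Population and classifiers.** An applicant has features $x$ from a countable set, a group $g\in\{1,2\}$, and a label $y\in\{0,1\}$. Both groups and both labels have positive probability. A classifier $h$ makes a decision $h(x)\in\{0,1\}$. Its disparity $\Delta(h)$ is the difference between the two groups' selection rates. Its utility $U(h)$ is either accuracy or, as in [17], $\mathrm{TPR}-\lambda\,\mathrm{FPR}$ with $\lambda>0$.

The baseline $h^0$ is fixed. Given $\varepsilon>0$ and a tolerance $\tau\ge0$, we call $h$ an **LDA** if, on the population,

$$U(h)\ge U(h^0)-\tau\qquad\text{and}\qquad|\Delta(h)|\le|\Delta(h^0)|-\varepsilon .$$

The definition in [17] corresponds to $\tau=0$.

**Evidence.** There are $n$ labeled records and $N$ records of the form $(x,g)$, all drawn independently. The plaintiff sees all of them.

**Submissions.** The plaintiff submits a deterministic, halting program that maps a training set to a classifier. For a fixed $\nu\in[0,1)$, the *candidate* is its output on the first $\lfloor\nu n\rfloor$ labeled records. The case $\nu=0$ is the submission of a finished model.

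Programs are written in a fixed prefix-free language, in which a fixed routine together with a $b$-bit table takes $b+O(\log b)$ bits. We measure length $\ell$ in nats, that is, bits times $\ln2$. Hence $\sum e^{-\ell}\le1$, where the sum is over all programs.

**Definition 1.** A *standard* is any rule, possibly randomized, that reads both samples and the program and then accepts or rejects. It is *$\delta$-sound* if, for every population and every plaintiff, the probability that it accepts a candidate that is not an LDA is at most $\delta$.

A standard may inspect the code, rerun it on any data, and use unlimited computation.

**Tables.** Fix a partition of the pairs $(x,g)$ into $J$ strata, such that the group and the baseline's decision are constant on each. The coarsest choice has four strata, and a court may refine it by score band or product. The *table* $P$ of a classifier $h$ lists one confusion matrix per stratum:

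$$P_{j,ay}=\Pr[\text{stratum } j,\ h(x)=a,\ \text{label } y].$$

The table determines the utility and disparity of both $h$ and $h^0$.

**Definition 2.** Let $P$ be the table of an LDA. A *genuine case with table $P$ and rate $R$* specifies, for each large $n$, a population and a program of length at most $Rn$ chosen independently of the data. The candidate's table must converge to $P$ in probability.

Soundness must hold however the plaintiff uses the data. The independence in Definition 2 only identifies the submissions that a useful standard ought to accept.

## 3 The Threshold

Let $e$ be the $2\times2$ matrix with $e_{ay}=1$ when $a=y$ and $e_{ay}=-1$ otherwise. Replacing a confusion matrix $T$ by $T-ce$ turns correct decisions into errors and leaves selection rates and base rates unchanged. For a positive matrix $T$ with total mass $|T|$, define

$$\operatorname{cov}(T)=\frac{T_{00}T_{11}-T_{01}T_{10}}{|T|},\qquad T^\circ=T-\operatorname{cov}(T)\,e,\qquad I(T)=\sum_{a,y}T_{ay}\ln\frac{T_{ay}}{T^\circ_{ay}} .$$

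Since $\det(T-ce)=|T|(\operatorname{cov}(T)-c)$, the decision and the label are independent under $T^\circ$. Thus $I(T)$ is their mutual information, scaled by $|T|$.

**The margin.** Let $c(P)$ be the total shift that would use up the candidate's utility advantage:

$$c(P)=\frac{U(h)-U(h^0)+\tau}{u}.$$

Here $u=2$ for accuracy, and $u=1/\Pr[y=1]+\lambda/\Pr[y=0]$ for the other utility.

**The cost of a shift.** Suppose $P_j$ is positive and $0\le c\le\operatorname{cov}(P_j)$. We form a matrix $T_j(c)\le P_j$ with covariance $c$ by lowering only diagonal entries. Put $\beta=\sqrt{(P_{j,01}+c)(P_{j,10}+c)}$.

- If both diagonal entries are at least $\beta+c$, lower both to $\beta+c$.
- Otherwise keep the smaller one, $d$, and lower the other to $c+\beta^2/(d-c)$.

Set $C_j(c)=I(T_j(c))$ and

$$C(P)=\min\Big\{\sum_jC_j(c_j)\ :\ \sum_jc_j=c(P),\ \ 0\le c_j\le\operatorname{cov}(P_j)\Big\}.\tag{1}$$

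**Definition 3.** A table $P$ is *regular* if:

1. all its entries and all the covariances $\operatorname{cov}(P_j)$ are positive;
2. $c(P)>0$, and absolute disparity falls by more than $\varepsilon$;
3. problem (1) has a minimizer with $c_j<\operatorname{cov}(P_j)$ for every $j$.

The first condition says that the candidate is informative in each stratum. The third holds automatically when $c(P)<\min_j\operatorname{cov}(P_j)$, so it covers close comparisons. Problem (1) is convex (Lemma 3), which makes the condition easy to check.

**Theorem 1.** *Fix $\nu\in[0,1)$ and suppose $N/n\to\infty$.*

**(a)** *There is an $O(J/n)$-sound standard that, for every regular $P$ and every $R<(1-\nu)C(P)$, accepts every genuine case with table $P$ and rate $R$ with probability tending to one.*

**(b)** *Let $P$ be regular and $R>(1-\nu)C(P)$. On a suitable feature space, every $\delta$-sound standard accepts some genuine case with table $P$ and rate $R$ with probability at most $\delta+o(1)$.*

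The two parts are proved in Appendices B and C. To see where $C$ comes from, imagine that part of stratum $j$ has unpredictable labels, so that the candidate's true confusion matrix there is $T^\circ$. A forger can make it look like $T$ on the sample by spending $nI(T)$ nats. Problem (1) finds the cheapest way to fake the whole margin in this manner. Part (a) shows that no other kind of forgery can be both cheaper and undetectable.

The familiar method of proof does not reach this threshold.

**Proposition 1.** *Let $\nu=0$ and let $P$ be regular. Suppose a standard accepts each fixed non-LDA of length $\ell$ with probability at most $e^{-\ell}$, as an Occam bound does. Let $C'$ be the infimum of $\mathrm{KL}(P\|Q)$ over positive tables $Q$ that have the row sums of $P$ and fail the utility condition. Then $C'<C(P)$. For every $R>C'$, the standard rejects some genuine case with table $P$ and rate $R$ with probability tending to one.*

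**An example.** Take accuracy as the utility, with $\tau=0$ and $\varepsilon=0.05$. The baseline selects 70% of one group and 30% of the other. Suppose that in each stratum both models are right on 81% of applicants, both are wrong on 9%, only the candidate is wrong on 4%, and only the baseline is wrong on 6%. The candidate then raises accuracy from 85% to 87% and lowers disparity from 0.40 to 0.32.

Here $c(P)=0.01$. By convexity, (1) divides it in proportion to stratum size, and

$$C=0.11\ln1.1+0.09\ln0.9+0.06\ln1.2+0.04\ln0.8\approx0.00302 .$$

Asymptotically, each bit of the submission requires about 230 labeled records beyond those used for training. Equalizing the 4% and the 6% shows that $C'\le0.06\ln1.2+0.04\ln0.8\approx0.00201$.

## 4 A Standard That Reaches the Threshold

Selection rates can be estimated from the unlabeled sample, and base rates do not depend on the submission. The only difficult quantity is the true positive mass $\mathrm{TP}(h)=\mathbb E[h(x)y]$. We bound it for any countable family of classifiers with $\sum_he^{-\ell(h)}\le1$, using $m$ labeled records independent of the family.

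**Tunings.** Write $f(w)=w-1-\ln w$. Call a pair $(w^*,\theta)$ *admissible* if $\theta>0$ and the matrix $w^*$ satisfies

$$w^*_{00},w^*_{11}>1>w^*_{01},w^*_{10}>0,\qquad(w^*_{00}-1)(w^*_{11}-1)=(1-w^*_{01})(1-w^*_{10}),\tag{2}$$

$$k_{ay}:=f(w^*_{ay})/\theta-\ln w^*_{ay}\ \ge0\quad\text{for all }a,y .$$

Put $\rho=\sum_{a,y}|w^*_{ay}-1|$. A *tuning* assigns an admissible pair to each stratum so that $\rho_j/(1+\theta_j)$ has a common value $\kappa$.

**Lemma 1.** *Fix an admissible pair and a distribution $(p_0,p_1)$ on decisions. There is a positive matrix $w$ with $w_{00},w_{11}\ge1\ge w_{01},w_{10}$ and $\sum_{a,y}|w_{ay}-1|=\rho$ such that*

$$\sum_ap_a\exp\big(f(w_{ay})/\theta-k_{ay}\big)\le1\qquad\text{for }y=0,1.\tag{3}$$

**The procedure.** Number the strata so that $\theta_1\ge\dots\ge\theta_J$. Read the labeled records stratum by stratum, keeping their original order within each. Start with weights $\pi_1(h)=e^{-\ell(h)}$. At record $t$, in stratum $j$, do the following.

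1. For each $x$, apply Lemma 1 to the distribution of $h(x)$ under the normalized weights $\pi_t$. Call the result $w^t(x)$.
2. Issue the forecast $s_t(x)=(w^t_{00}(x)-w^t_{10}(x))/\rho_j$, which lies in $[0,1]$.
3. Observe $(x_t,y_t)$. Let $W_t(h)$ and $k_t(h)$ be the $(h(x_t),y_t)$ entries of $w^t(x_t)$ and $k_j$. Set
$$\pi_{t+1}(h)=\pi_t(h)\exp\big(f(W_t(h))/\theta_j-k_t(h)\big).$$

Let $\bar s(x,g)$ be the average of $s_t(x)$ over the records $t$ in the stratum of $(x,g)$, or zero if there are none. Writing $(x'_i,g'_i)$ for the unlabeled records, define the *projected* true positive mass

$$\widetilde{\mathrm{TP}}(h)=\frac1m\sum_{t=1}^mh(x_t)\big(y_t-s_t(x_t)\big)+\frac1N\sum_{i=1}^Nh(x'_i)\,\bar s(x'_i,g'_i).$$

Finally, let $\operatorname{pen}(h)=\sum_j(\theta_j/\rho_j)\langle k_j,\widehat P_j(h)\rangle$. Here $\widehat P(h)$ is the table measured on the $m$ records, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

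**Theorem 2.** *For every population, every fixed tuning and every $L>0$, with probability at least $1-(3J+2)e^{-L}$, all $h$ satisfy*

$$\mathrm{TP}(h)\ \ge\ \widetilde{\mathrm{TP}}(h)-\operatorname{pen}(h)-\frac{\ell(h)+L}{\kappa m}-(J+2)\sqrt{\frac{L}{2m}}-\sqrt{\frac{\ell(h)+L}{2N}} .$$

The proof, in Appendix B, uses the length of a model in two ways. Length limits how much a model can benefit from luck, as in a union bound. It also limits how long the model can keep outperforming a forecaster that averages over all models. Whatever the forecaster has learned can be evaluated on unlabeled applicants. The ordering of the strata lets both arguments draw on a single budget $\ell(h)$, in a different proportion in each stratum.

**The standard.** Run every program on the first $\lfloor\nu n\rfloor$ records and use the remaining $m$ records for evaluation. Fix in advance a list of all tunings with rational $w^*_j$ and $\kappa$. Apply Theorem 2 with $L=2\ln n$ to the first $n$ tunings, and keep the best lower bound on the candidate's $\mathrm{TP}(h)$.

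Next, form two sets of intervals around empirical frequencies:

- from the unlabeled sample, intervals of half-width $\sqrt{(\ell(h)+L)/(2N)}$ for $\Pr[g]$, $\Pr[h=1,g]$ and $\Pr[h^0=1,g]$, for each group;
- from the $m$ records, intervals of half-width $\sqrt{L/(2m)}$ for $\Pr[y=1]$ and $\mathrm{TP}(h^0)$.

Accept if both LDA conditions hold throughout these intervals when $\mathrm{TP}(h)$ is replaced by its lower bound.

**Implications.** Post-deployment records carry no labels, yet here they help to establish accuracy as well as disparity. The standard also compares submissions from different model classes on one scale. Its drawback is computational, since the forecasts average over all programs.

## 5 Forgery Above the Threshold

**Theorem 3.** *Let $P$ be regular, $\nu\in[0,1)$ and $R>(1-\nu)C(P)$. For all large $n$, there is a finite set of keys $z$, each with a population $D_z$, a classifier $h_z$ and a program $A_z$ of length at most $Rn$. There are also a population $D_\varnothing$ and a forger that maps labeled samples to keys. They satisfy the following.*

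1. *Under $D_z$, the classifier $h_z$ has table $P$. Trained on any fixed set of at least $\lfloor\nu n\rfloor$ records from $D_z$, the program $A_z$ returns $h_z$ with probability at least $1-n^{-2}$.*
2. *Under $D_\varnothing$, no output of any $A_z$ is an LDA.*
3. *For every $N$, the joint law of the key and both samples differs by at most $1/n$ in total variation between two experiments. In the first, $z$ is uniform and the data come from $D_z$. In the second, the data come from $D_\varnothing$ and the forger picks $z$.*

*The programs run in polynomial time and the forger in expected polynomial time. The exponent depends on $P$, $\nu$ and $R$.*

The construction, in Appendix C, spreads applicants over many small buckets. In each bucket, a short key selects a pattern of decisions. Once there are enough patterns, labels that follow an unknown pattern look the same as labels that follow none. The forger picks a key that happens to fit the noise, and writes only part of it into the program. The program recovers the rest from its training set, so it appears to learn.

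**Corollary 1.** *Let $P$ be regular. Consider $K$-fold cross-validation with fixed $K\ge2$ and $R>C(P)/K$, or leave-one-out cross-validation with any $R>0$. The folds are chosen independently of the data and the submission. There are populations on which an efficient plaintiff can submit a program of length at most $Rn$ such that, with probability tending to one:*

- *every fold returns the same classifier;*
- *the pooled out-of-fold table is $P+o(1)$;*
- *that classifier is not an LDA.*

**Implications.** Reproducible code, agreement across folds and good out-of-fold performance cannot replace a limit on length. Questioning the plaintiff does not help either. The forger holds the whole key, and so can give any answer that a plaintiff who knew $D_z$ would give.

## 6 Conclusion

For regular tables, proof of an LDA without held-out data has a sharp threshold. Below it a quantitative standard suffices, and above it no standard can be both sound and receptive to every genuine case.

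The result has limits. The forged programs and populations are artificial, so a court that restricts either in advance may be able to do better. We have not determined the threshold for irregular tables, for unlabeled samples comparable in size to the labeled one, or for a baseline fitted to the evaluation records. We also do not know whether an efficient standard can reach $C(P)$. The choices of $\varepsilon$ and $\tau$, and whether the records represent the relevant population, remain matters for legal judgment.

## A Supplementary Materials on the Threshold

The following inequality underlies both the cost function and the forecaster. We omit subscripts when a single entry is being discussed.

**Lemma 2.** *Fix an admissible pair. For each entry and each $t>\max(e,0)$, put $w=t/(t-e)$ and*

$$\Psi(t)=(1+\theta)\,t\ln w+\theta e\ln(t-e)+\theta kt .$$

*Then $\sum_{a,y}\Psi_{ay}(t_{ay})\ge\rho$ for all such $t_{ay}$.*

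*Proof.* Let $F(w)=f(w)/\theta-\ln w$. This function is convex, with $F(1)=0\le k=F(w^*)$. Hence $F\le F(w^*)$ between $1$ and $w^*$, and $F\ge F(w^*)$ on the far side of $w^*$.

Differentiation gives $\Psi'(t)=\theta(F(w^*)-F(w))$. As $t$ grows, $w$ moves monotonically toward $1$. So $\Psi$ is minimized where $w=w^*$.

At that point $t(w^*-1)=ew^*$ and $t-e=1/|w^*-1|$, so the minimum is $ew^*-\theta e\ln|w^*-1|$. Sum over the four entries. The first terms give $\rho$, and the logarithms cancel by (2). ∎

**Lemma 3.** *Let $P_j$ be positive, $0<c<\operatorname{cov}(P_j)$ and $T=T_j(c)$. Put $w^*=T/T^\circ$ entrywise, $\underline w=\min(w^*_{00},w^*_{11})$ and $\theta=f(\underline w)/\ln\underline w$. Then $(w^*,\theta)$ is admissible and*

$$\theta\langle k,P_j\rangle=\rho c-(1+\theta)C_j(c).\tag{4}$$

*Moreover, $C_j$ is convex, $C_j'(c)=\rho/(1+\theta)$, and $C_j'(c)\to0$ as $c\to0$.*

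*Proof.* We have $w^*-1=ec/T^\circ$ and $\det T^\circ=0$, which give (2). Off the diagonal, $k>0$ because $w^*<1$. On the diagonal, $k\ge0$ because $F$ is convex and $F(1)=F(\underline w)=0$.

Any entry lowered in forming $T$ is a largest diagonal entry of $T$. There $w^*=\underline w$ and $k=0$, so $\langle k,P_j\rangle=\langle k,T\rangle$. Also

$$\sum T(w^*-1)=c^2\sum 1/T^\circ=\rho c .$$

Since $\theta k=w^*-1-(1+\theta)\ln w^*$, equation (4) follows.

Now take any $c'\in(0,\operatorname{cov}(P_j))$ and apply Lemma 2 with $t=T_j(c')/c'$. The terms $e\ln(t-e)$ cancel because $T_j(c')^\circ$ has determinant zero. This leaves

$$(1+\theta)C_j(c')+\theta\langle k,T_j(c')\rangle\ge\rho c' .$$

Using $k\ge0$, $T_j(c')\le P_j$ and (4), we get

$$C_j(c')\ge C_j(c)+\frac{\rho}{1+\theta}(c'-c).$$

Thus $C_j$ has a supporting line at every interior point, with a slope that is continuous in $c$. It is therefore convex and differentiable there, and it is continuous at the endpoints. Finally, $\rho=c\sum1/T^\circ\to0$ as $c\to0$. ∎

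**The tuning of a regular table.** Take a minimizer $(c_j)$ as in Definition 3. No $c_j$ is zero: the slope at zero vanishes, so moving a little mass there from a positive coordinate would lower the cost. The minimizer is therefore interior, and all the slopes $C_j'(c_j)$ have a common value $\kappa$. The pairs from Lemma 3 form a tuning, and (4) gives

$$\sum_j\frac{\theta_j}{\rho_j}\langle k_j,P_j\rangle=c(P)-\frac{C(P)}{\kappa}.\tag{5}$$

This tuning is a limit of rational tunings. First raise $\kappa$ slightly, which lowers each $\theta_j=\rho_j/\kappa-1$ and makes every $k$ strictly positive. Then move $\kappa$ and three entries of each $w_j^*$ to nearby rationals, and solve (2) for the fourth.

**Proof of Proposition 1.** For $c>0$, the function $t\ln(t/(t-c))$ is strictly decreasing in $t>c$. Since $c_j<\operatorname{cov}(P_j)$, forming $T_j(c_j)$ strictly lowers a diagonal entry. Hence

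$$\sum_{j,a,y}P_{j,ay}\ln\frac{P_{j,ay}}{P_{j,ay}-c_je_{ay}}<C(P).$$

Increasing the $c_j$ slightly gives a table that fails the utility condition, so $C'<C(P)$.

Given $R>C'$, choose $Q$ as in the statement and $R'$ with $\mathrm{KL}(P\|Q)<R'<R$. Let the features be $x=(j,a)$, and pad the program for $h(x)=a$ to a length $\ell\le Rn$ with $\ell=Rn-O(\log n)$. The populations $P$ and $Q$ have the same unlabeled distribution. If $Z$ is the likelihood ratio of the labeled sample, then

$$\Pr_P[\text{accept}]\le\Pr_P[Z>e^{R'n}]+e^{R'n}e^{-\ell}.$$

The first term tends to zero by the law of large numbers, and the second because $R'<R$. ∎

## B Supplementary Materials on the Standard

### B.1 Proof of Lemma 1

If $p_a=0$ for some $a$, take $w_{aa}=1+\rho$ and all other entries equal to $1$. So assume $p_0,p_1>0$.

For each $y$, maximize $w_{yy}-w_{1-y,y}$ subject to (3). The feasible set is compact and convex in $(0,\infty)^2$. The point $(1,1)$ is strictly feasible because the off-diagonal $k$ is positive. At the maximum, therefore, (3) is tight and the gradient of its left side is a positive multiple of $(1,-1)$.

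Since $f'(w)=(w-1)/w$, it follows that $w_{yy}>1>w_{1-y,y}$. It also follows that the two terms of (3) are proportional to $t_{ay}:=w_{ay}/|w_{ay}-1|$. With $Z_y=t_{0y}+t_{1y}$, this means

$$f(w_{ay})=\theta\Big(k_{ay}+\ln\frac{t_{ay}}{Z_yp_a}\Big).$$

For each entry, $w=t/(t-e)$ and $ew=t(w-1)=t\ln w+tf(w)$. Substitution gives

$$ew=\Psi(t)+\theta(t-e)\ln\frac{t-e}{Z_yp_a}-\theta e\ln(Z_yp_a).$$

Sum over the four entries. The last terms cancel, because $e$ has zero row and column sums. The middle terms have a nonnegative sum in each column by the log-sum inequality, because $\sum_a(t_{ay}-e_{ay})=Z_y$. Lemma 2 then gives

$$\sum|w-1|=\sum ew\ge\rho .$$

Shrink all four entries toward $1$ by a common factor until equality holds. This does not increase any $f(w_{ay})$, so (3) is preserved. ∎

### B.2 Proof of Theorem 2

Condition on the stratum of every labeled record. The sorted records are then independent, each drawn from its own stratum. Let $\mathbb E_t$ denote expectation over record $t$ given the earlier ones. For each stratum define

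$$G_j(h)=\sum_{t\in j}\Big(\frac{f(W_t(h))}{\theta_j}-k_t(h)\Big),\qquad H_j(h)=\sum_{t\in j}\big(\ln W_t(h)+1-\mathbb E_tW_t(h)\big).$$

**Step 1: a shared budget.** By (3), the total weight never increases, whatever the labels are. After the first $i$ strata we therefore have

$$\sum_h\exp\Big(-\ell(h)+\sum_{j\le i}G_j(h)\Big)\le1 .$$

Each later factor $W_t\exp(1-\mathbb E_tW_t)$ has conditional mean at most one, since $v\exp(1-v)\le1$. Multiply each summand by its later factors and apply Markov's inequality to the sum. With probability at least $1-e^{-L}$, every $h$ satisfies

$$\sum_{j\le i}G_j(h)+\sum_{j>i}H_j(h)\le\ell(h)+L.\tag{6}$$

For $i=J$ this holds surely. So it holds for all $i=0,\dots,J$ except with probability $Je^{-L}$.

**Step 2: averaging.** Put $\alpha_j=1/(1+\theta_j)=\kappa/\rho_j$, with $\alpha_0=0$ and $\alpha_{J+1}=1$. The ordering of the strata makes this sequence nondecreasing. Average (6) with weights $\alpha_{i+1}-\alpha_i$. The coefficient of $H_j$ is $\alpha_j$, and that of $G_j$ is $1-\alpha_j=\alpha_j\theta_j$.

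Because $f(W)+\ln W+1=W$,

$$\theta_jG_j+H_j=\sum_{t\in j}\big(W_t-\mathbb E_tW_t-\theta_jk_t\big).$$

Dividing the averaged inequality by $\kappa m$, and writing $j(t)$ for the stratum of record $t$, we obtain

$$\frac1m\sum_t\frac{W_t(h)-\mathbb E_tW_t(h)}{\rho_{j(t)}}\le\operatorname{pen}(h)+\frac{\ell(h)+L}{\kappa m}.\tag{7}$$

**Step 3: removing the part that does not depend on $h$.** The matrix $w=w^t(x_t)$ satisfies $w_{00}-w_{10}=\rho s_t(x_t)$ and $w_{11}-w_{01}=\rho(1-s_t(x_t))$, where $\rho=\rho_{j(t)}$. Hence

$$\frac{W_t(h)-1}{\rho}=V_t+h(x_t)\big(y_t-s_t(x_t)\big),\qquad V_t=\frac{w_{0,y_t}-1}{\rho}\in[-1,1].$$

The variables $V_t$ are the same for every $h$. By the Azuma–Hoeffding inequality, except with probability $e^{-L}$,

$$\frac1m\sum_t(V_t-\mathbb E_tV_t)\ge-2\sqrt{L/(2m)}.\tag{8}$$

**Step 4: returning to the population.** Let $m_j$ be the number of records in stratum $j$ and $\mu_j$ its population mass. Let $\mathbb E$ average over a fresh applicant with $\bar s$ held fixed. Then

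$$\frac1m\sum_t\mathbb E_t\big[h(x_t)(y_t-s_t(x_t))\big]=\sum_j\frac{m_j}{m}\,\mathbb E\big[h(y-\bar s)\mid j\big].\tag{9}$$

For every $h$, the right side differs from $\mathbb E[h(y-\bar s)]$ by at most $\sum_j|m_j/m-\mu_j|$. Over the draw of the strata, this sum is at most $J\sqrt{L/(2m)}$ except with probability $2Je^{-L}$.

The function $\bar s$ takes values in $[0,1]$ and is independent of the unlabeled sample. Apply Hoeffding's inequality and a union bound with weights $e^{-\ell(h)}$. Except with probability $e^{-L}$, the unlabeled average of $h\bar s$ exceeds $\mathbb E[h\bar s]$ by at most $\sqrt{(\ell(h)+L)/(2N)}$ for every $h$.

Since $\mathrm{TP}(h)=\mathbb E[h(y-\bar s)]+\mathbb E[h\bar s]$, these two bounds together with (7)–(9) prove the theorem. ∎

### B.3 Proof of Theorem 1(a)

Condition on the training records. The outputs of all programs then form a fixed family, independent of the evaluation records and the unlabeled sample.

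**Soundness.** The $n$ applications of Theorem 2 fail with total probability at most $(3J+2)/n$. By Hoeffding's inequality and $\sum e^{-\ell}\le1$, the other intervals hold for all programs except with probability $O(n^{-2})$. Utility is a continuous function of $\mathrm{TP}(h)$, the selection rate and the base rate, and it is strictly increasing in $\mathrm{TP}(h)$. When all the bounds hold, every accepted candidate is therefore an LDA.

**Acceptance.** In a genuine case, the candidate $h$ is fixed by the conditioning. Its measured table converges to $P$ in probability. All the intervals shrink to points, since $\ell(h)=O(n)$ and $N/n\to\infty$.

For any fixed tuning, $\widetilde{\mathrm{TP}}(h)-\mathrm{TP}(h)\to0$ in probability. Indeed, the labeled term differs from (9) by an average of bounded martingale differences, and the unlabeled term obeys Hoeffding's inequality.

Write $\mathrm{TP}_P=\sum_jP_{j,11}$. For the tuning of $P$, equation (5) shows that the lower bound in Theorem 2 is, with probability tending to one, at least

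$$\mathrm{TP}_P-c(P)+\frac1\kappa\Big(C(P)-\frac{R}{1-\nu}\Big)-o(1).$$

This exceeds $\mathrm{TP}_P-c(P)$ by a positive constant. The penalty's coefficients and $\kappa$ are continuous in the tuning, so the same holds for some fixed rational tuning. The standard uses that tuning for all large $n$.

By the definition of $c(P)$, the utility condition is then verified with room to spare. The disparity condition is strict by regularity, so it is verified too. ∎

## C Supplementary Materials on Forgery

### C.1 Proof of Theorem 3

**Parameters.** Increase the minimizing $c_j$ slightly, then shrink and perturb the matrices $T_j(c_j)$ slightly. By continuity, we obtain positive rational matrices $T_j\le P_j$ such that:

- each selection rate $r_j=(T_{j,10}+T_{j,11})/|T_j|$ is a dyadic rational;
- $\sum_j\operatorname{cov}(T_j)>c(P)$;
- $I:=\sum_jI(T_j)$ satisfies $R>(1-\nu)I$.

Choose $R_1\in(0,R)$ and $R_0\ge0$ with $S:=R_0+R_1>I$. Take $R_0<\nu I$ if $\nu>0$, and $R_0=0$ otherwise.

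For a large constant $B$, let $q=2^{\lceil B\log_2n\rceil}$ and $M=\lfloor Sn/\ln q\rfloor$. Then $n/M=(1+o(1))(\ln q)/S$. Identify the field $\mathbb F_q$ with bit strings, and let $E_j$ consist of its first $r_jq$ elements.

**Building the populations.** All the populations share one distribution of features. The stratum $j$ is a feature, and it determines the group and the baseline's decision.

- With probability $(P_j-T_j)_{ay}$, an applicant is *easy*. The features are $(j,a,y)$ and the label is $y$.
- With probability $|T_j|$, an applicant is *hard*. The features are $(j,i,b,v)$, where the bucket $i\in\{1,\dots,M\}$ and $b,v\in\mathbb F_q$ are uniform and independent.

A key is a vector $z\in\mathbb F_q^M$. The classifier $h_z$ outputs $a$ on an easy applicant and $\mathbf 1[bz_i+v\in E_j]$ on a hard one.

Under $D_z$, a hard applicant with $h_z(x)=a$ has label $y$ with probability $T_{j,ay}/(T_{j,a0}+T_{j,a1})$. So $h_z$ has table $P$.

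Under $D_\varnothing$, a hard applicant has label $y$ with probability $(T_{j,0y}+T_{j,1y})/|T_j|$. Every $h_z$ then has confusion matrices $P_j-\operatorname{cov}(T_j)e$. The total shift exceeds $c(P)$, so no $h_z$ is an LDA.

**Likelihood ratios.** Put $\omega_j=T_j/T_j^\circ$ entrywise. For $\xi\in\mathbb F_q$, let $L_i(\xi)$ be the product of $\omega_{j,ay}$ over the hard records in bucket $i$, where $a=\mathbf 1[b\xi+v\in E_j]$. The likelihood ratio of $D_z$ to $D_\varnothing$ is $\prod_iL_i(z_i)$.

Consider $n'$ records from $D_z$. Let $\mathcal F$ list, for each record, its stratum, whether it is hard, its bucket, its decision under $h_z$ and its label. Then $L_i(z_i)$ is determined by $\mathcal F$.

For $\xi\ne z_i$, the pair $(bz_i+v,\ b\xi+v)$ is uniform on $\mathbb F_q^2$. Given $\mathcal F$, the decisions under $\xi$ are therefore independent with means $r_j$. Each column of $\omega_j$ averages to one under that distribution, so

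$$\mathbb E[L_i(\xi)\mid\mathcal F]=1 .\tag{10}$$

Let $\Lambda(\gamma)=\sum_{j,a,y}T_{j,ay}(\omega_{j,ay}^\gamma-1)$. Independence of the records gives, for every real $\gamma$,

$$\mathbb E\,L_i(z_i)^\gamma=\big(1+\Lambda(\gamma)/M\big)^{n'}\le\exp\big(n'\Lambda(\gamma)/M\big).\tag{11}$$

Since $\Lambda(\gamma)=\gamma I+O(\gamma^2)$, we can fix $\gamma\in(0,1)$ with $\Lambda(\gamma)<\gamma S$ and, if $\nu>0$, with $\gamma R_0+\nu\Lambda(-\gamma)<0$. This choice does not depend on $B$.

**The program.** The program $A_z$ stores each $z_i$ except for its last $\lfloor(R_0/S)\log_2q\rfloor$ bits. It fills in those bits by maximizing $L_i$ on its training set, and outputs the classifier for the completed key. This proves part 2. Its length is at most $R_1n+O(M+\log n)$, which is below $Rn$ for large $n$.

If $\nu=0$, no bits are omitted and part 1 is immediate. Otherwise, (10) and Markov's inequality show that a given wrong completion ties or beats $z_i$ with conditional probability at most $1/L_i(z_i)$. By (11), for $n'\ge\lfloor\nu n\rfloor$ the probability of any wrong completion is at most

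$$\sum_i\mathbb E\min\Big(1,\frac{q^{R_0/S}}{L_i(z_i)}\Big)\le\sum_iq^{\gamma R_0/S}\,\mathbb E\,L_i(z_i)^{-\gamma}\le M\,q^{(\gamma R_0+\nu\Lambda(-\gamma))/S+o(1)} .$$

The exponent is negative, so this is at most $n^{-2}$ when $B$ is large. This proves part 1.

**Indistinguishability.** Compare the labeled sample in the two experiments. The KL divergence of the first law from the second is

$$\sum_i\mathbb E\ln\Big(\frac1q\sum_\xi L_i(\xi)\Big),$$

with the expectation taken in the first experiment. Condition on $z$ and $\mathcal F$, and apply Jensen's inequality with (10). Then use $\ln(1+t)\le t^\gamma/\gamma$ and (11). The divergence is at most

$$\sum_i\mathbb E\ln\Big(1+\frac{L_i(z_i)}q\Big)\le\frac M\gamma\,q^{-\gamma+\Lambda(\gamma)/S+o(1)},$$

which is at most $n^{-2}$ when $B$ is large. By Pinsker's inequality, the total variation distance is at most $1/n$.

The forger draws each $z_i$ independently with probability proportional to $L_i(z_i)$. This is exactly the conditional law of the key given the labeled sample in the first experiment, so including the key does not increase the distance. The unlabeled sample is independent of both and has the same law in the two experiments. This proves part 3.

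The forger and the programs evaluate at most $Mq$ rational likelihoods, which takes time polynomial in $n$. ∎

### C.2 Proofs of Theorem 1(b) and Corollary 1

**Theorem 1(b).** In the second experiment of Theorem 3, the candidate is never an LDA. A $\delta$-sound standard therefore accepts with probability at most $\delta$. In the first experiment it accepts with probability at most $\delta+1/n$. For each $n$, some fixed key $z$ has acceptance probability no greater than this average. By part 1, the corresponding pairs $(D_z,A_z)$ form a genuine case with table $P$ and rate $R$. ∎

**Corollary 1.** Choose $\nu$ with $R>(1-\nu)C(P)$, taking $\nu<1-1/K$ for $K$ folds and $\nu<1$ for leave-one-out. For large $n$, every training set has at least $\lfloor\nu n\rfloor$ records.

In the first experiment, part 1 and a union bound show that every fold returns $h_z$ except with probability $1/n$. The pooled out-of-fold table is then the empirical table of $h_z$, which is $P+o(1)$ with probability tending to one.

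These events depend only on the sample, the key and the independently chosen folds. By part 3, they also hold with probability tending to one in the second experiment, where $h_z$ is not an LDA. ∎
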